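\documentclass[aps,pre,twocolumn,showkeys]{revtex4-2}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\begin{document}

\title{Short proof of the zero-delay stability criterion for a controller rejecting the first harmonic}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A set of harmonic oscillators driven by a common error signal can remove the first harmonic of a periodic disturbance and leave the other harmonics intact. Novi\v{c}enko and Vaitekonis designed such a controller with two coupling constants $\alpha$ and $\beta$. For a static plant, zero measurement delay and infinitely many oscillators, they found the stability criterion $\alpha>0$, $\beta/\omega>-1/4$, where $\omega$ is the fundamental frequency. We derive this criterion from the partial fraction expansion of the hyperbolic tangent. Sufficiency follows by taking a real part, and necessity by the minimum principle for harmonic functions. No characteristic root has to be followed as the parameters vary. The argument covers all real $(\alpha,\beta)$ except one point, where the characteristic function has no roots and the closed loop is not causal. It also gives the exact zero-delay stability region for every finite number of oscillators.
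\end{abstract}

\keywords{Harmonic rejection, System of harmonic oscillators, Stability criterion, Positive real function, Partial fractions}

\maketitle

\section{\label{sec:intro}Introduction}

Rotating equipment produces periodic disturbances, and sometimes only a part of their spectrum is unwanted. In rotational scanning atomic force microscopy~\cite{Ulcinas2017}, the first harmonic of the measured height comes from the tilt of the sample, whereas the other harmonics carry its topography. A controller should therefore cancel the former without affecting the latter.

The internal model principle~\cite{Francis1976} suggests building such a controller from oscillators tuned to the harmonics. Olyaei and Wu~\cite{Olyaei2015} used a set of coupled oscillators to stabilize periodic orbits. Pyragas and Pyragas~\cite{Pyragas2015} showed that an infinite set is equivalent to a delayed feedback, which is also the basic element of repetitive control~\cite{Hara1988}. In power electronics, finite sets of this kind serve as harmonic estimators and can be tuned by pole placement~\cite{Hackl2019}.

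Novi\v{c}enko and Vaitekonis~\cite{NV} adapted the oscillator method to the rejection of the first harmonic. Their main analytical result for the full controller, Eq.~(33) of Ref.~\cite{NV}, is a necessary and sufficient stability condition for zero delay and infinitely many oscillators. It is derived by continuation. Two necessary conditions are extracted from polynomial coefficients, all roots are perturbed from the uncoupled case, the crossings of the imaginary axis are listed, and one of the necessary conditions is used to exclude a return of stability. With infinitely many roots, such an argument also requires uniform control of the distant ones, which is left implicit there.

Another classical route to stability uses the ratio of the odd and even parts of the characteristic function. This is the idea of the Hermite--Biehler theorem; see Ref.~\cite{Holtz2003} for a short proof, Ref.~\cite{Barkovsky2008} for the formulation by partial fractions, and Refs.~\cite{Pontryagin1942,Chebotarev1949} for entire functions. In circuit theory it appears as Foster's expansion of a reactance~\cite{Foster1924} and as Brune's test of a positive real function by its boundary values and residues~\cite{Brune1931}. We borrow these ideas, but use none of the theorems.

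In this work we observe that, for the controller of Ref.~\cite{NV}, all the relevant residues are explicit, and the criterion can be read off from their signs. The stability proof needs only the series for the hyperbolic tangent and the minimum principle. The contributions are as follows:
\begin{itemize}
\item A short proof of both directions of the zero-delay criterion for infinitely many oscillators. One degenerate parameter point, at which there are no roots at all, is treated separately.
\item The exact zero-delay criterion for any finite number of oscillators, obtained by the same argument.
\item A realization of the transfer function of the infinite controller with one delay line, valid for $\alpha\neq-\omega/\pi$.
\end{itemize}

Section~\ref{sec:prob} recalls the plant and the controller. Section~\ref{sec:stab} derives the characteristic equation and states the stability criteria. Section~\ref{sec:infinite} gives the delay-line realization, and Section~\ref{sec:conc} concludes. The main criterion is proved in Appendix~\ref{app:inf} and its finite counterpart in Appendix~\ref{app:fin}.

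\section{\label{sec:prob}Problem formulation}

We measure time in units of $1/\omega$, so that the fundamental frequency is $1$ and the period is $T=2\pi$. The original units are restored by replacing $s$, $\alpha$, $\beta$ with $s/\omega$, $\alpha/\omega$, $\beta/\omega$. As in the analytical part of Ref.~\cite{NV}, the plant is static,
\begin{equation}
\gamma x(t)=f(t)+u(t),\qquad \gamma>0.
\label{plant}
\end{equation}
Here $u$ is the control force, and $f$ is a $T$-periodic disturbance with the harmonics $0,1,\ldots,N$. The controller receives $x(t-\tau)$ and obeys
\begin{subequations}
\label{contr}
\begin{align}
y(t)&=x(t-\tau)-\sum_{j\neq 1}a_j(t), \label{contr_y}\\
\dot a_0&=\alpha y,\\
\dot a_j&=-jb_j+2\alpha y,\qquad \dot b_j=ja_j-\frac{2\beta}{j}\,y, \label{contr_ab}\\
u&=-\gamma a_1,
\end{align}
\end{subequations}
where $j=1,\ldots,N$ in Eq.~(\ref{contr_ab}), the sum includes $j=0$, and $\alpha$, $\beta$ are real. This is the controller of Ref.~\cite{NV} with the coupling constants chosen there. We have only multiplied $(a_1,b_1)$ by $-K/\gamma$, which eliminates the gain $K$ of that paper.

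For every $\tau$, the closed loop has a solution with $y=0$. In it, $a_1(t)$ is the first harmonic of $f(t)/\gamma$, and every other $a_j(t)$ is the $j$th harmonic of $f(t-\tau)/\gamma$. The output $x=f/\gamma-a_1$ then contains exactly the harmonics that should be kept. The question is when this solution is stable.

\section{\label{sec:stab}Stability of the closed loop}

\subsection{\label{subsec:char}Characteristic equation}

Equations~(\ref{contr_ab}) give $\ddot a_j+j^2a_j=2\alpha\dot y+2\beta y$. Hence the transfer functions from $y$ to $a_j$ are
\begin{equation}
H_0(s)=\frac{\alpha}{s},\qquad H_j(s)=2\,\frac{\alpha s+\beta}{s^2+j^2}.
\label{H}
\end{equation}
With capital letters for Laplace transforms, Eq.~(\ref{contr_y}) becomes $(1+\sum_{j\neq1}H_j)Y=\mathrm{e}^{-\tau s}X$. The transfer function of the controller is therefore
\begin{equation}
C(s)=-\frac{\gamma H_1(s)}{1+\sum_{j\neq1}H_j(s)}.
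\label{C}
\end{equation}

For $\tau=0$, the deviations from the desired solution satisfy the oscillator equations with $\delta y=-\sum_{j\geq0}\delta a_j$. Put
\begin{equation}
q(s)=\prod_{j=1}^{N}\left(1+\frac{s^2}{j^2}\right),\qquad S(s)=s\,q(s).
\label{q}
\end{equation}
Up to a constant factor, $S$ is the characteristic polynomial of the uncoupled oscillators. Closing the scalar feedback loop multiplies it by $1+\sum_{j\geq0}H_j$. Since $q'/q=\sum_{j\geq1}2s/(s^2+j^2)$, the result is
\begin{equation}
p(s)=S\Big(1+\sum_{j\geq0}H_j\Big)=(s+\alpha)q+(\alpha s+\beta)q'.
\label{p}
\end{equation}
The equation $p(s)=0$ is Eq.~(31) of Ref.~\cite{NV}.

\subsection{\label{subsec:inf}The case of infinitely many harmonics}

As $N\to\infty$, the polynomials $S$ converge locally uniformly to $\sinh(\pi s)/\pi$, and $p$ converges to the corresponding entire function. The criterion of Ref.~\cite{NV} is the following statement.

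\emph{Let $\tau=0$, $N=\infty$ and $(\alpha,\beta)\neq(-1/\pi,0)$. All roots of $p$ have negative real parts if and only if}
\begin{equation}
\alpha>0\quad\text{and}\quad\beta>-\frac14 .
\label{crit}
\end{equation}

The excluded point is not mentioned in Ref.~\cite{NV}, but it has to be set aside in a statement about roots. There $p(s)=-\mathrm{e}^{-\pi s}/\pi$, which has no roots. This point does not enlarge the stability region. Its closed-loop transfer function, $-H_1S/p=H_1(\mathrm{e}^{Ts}-1)/2$, grows exponentially along the positive real axis, so the loop is neither causal nor stable.

The reason for the criterion is the identity
\begin{equation}
\frac{p(s)}{\cosh\pi s}=\alpha+\frac{1}{\pi^2}\sum_{\nu=\frac12,\frac32,\ldots}\left(1+\frac{\beta}{\nu^2}\right)\frac{2s}{s^2+\nu^2}.
\label{key}
\end{equation}
Each fraction $2s/(s^2+\nu^2)$ has a positive real part in the right half-plane, and Eq.~(\ref{crit}) says precisely that all coefficients in Eq.~(\ref{key}) are positive. The number $1/4$ is the square of the smallest $\nu$. The complete proof is given in Appendix~\ref{app:inf}.

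\subsection{\label{subsec:fin}The case of finitely many harmonics}

The same argument applies before the limit is taken. In Appendix~\ref{app:fin} we obtain the following statement.

\emph{Let $\tau=0$ and $1\leq N<\infty$. All roots of $p$ have negative real parts if and only if}
\begin{equation}
\alpha>0\quad\text{and}\quad\beta>-\eta_N^2,
\label{critN}
\end{equation}
\emph{where $\eta_N$ is the unique solution in $(0,1)$ of}
\begin{equation}
\sum_{j=1}^{N}\frac{2\eta^2}{j^2-\eta^2}=1 .
\label{eta}
\end{equation}
\emph{The numbers $\eta_N$ decrease strictly to $1/2$.}

For example, $\eta_1^2=1/3$ and $\eta_2^2=(15-\sqrt{145})/10\approx0.296$. Thus, at zero delay, Eq.~(\ref{crit}) guarantees exponential convergence to the desired solution for every finite $N$. If $\alpha\leq0$ or $\beta<-1/4$, stability fails for all large $N$. On the border $\alpha>0$, $\beta=-1/4$, every finite controller is stable, while the limiting function has the roots $\pm\mathrm{i}/2$.

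\section{\label{sec:infinite}Equations of the infinite controller with one delay line}

In Ref.~\cite{NV}, the transfer function~(\ref{C}) with $N=\infty$ is realized by four differential equations and five delayed algebraic equations. One delayed equation is enough if $y$ is kept as a variable. In this section $\tau\geq0$ is arbitrary and $\alpha\neq-1/\pi$, a restriction that the realization of Ref.~\cite{NV} also needs.

By Eq.~(\ref{p}) with $S=\sinh(\pi s)/\pi$, Eq.~(\ref{contr_y}) can be written as
\begin{equation}
\mathrm{e}^{-\tau s}X+A_1=\left[1+\Big(\alpha+\frac{\beta}{s}\Big)\pi\coth\pi s-\frac{\beta}{s^2}\right]Y.
\label{loop}
\end{equation}
As usual in repetitive control~\cite{Hara1988}, introduce $V$ by $Y=(1-\mathrm{e}^{-Ts})V$. Then $Y\coth\pi s=(1+\mathrm{e}^{-Ts})V$. Define also $Z_0=Y/s$ and $Z_1=(\pi Y\coth\pi s-Z_0)/s$, so that the terms with $\beta$ in Eq.~(\ref{loop}) add up to $\beta Z_1$. In the time domain, Eq.~(\ref{loop}) and these definitions read
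\begin{subequations}
\label{real}
\begin{align}
(1+\pi\alpha)v(t)={}&(1-\pi\alpha)v(t-T)+x(t-\tau)\nonumber\\
&+a_1(t)-\beta z_1(t),\\
\dot z_0(t)={}&y(t),\\
\dot z_1(t)={}&\pi[v(t)+v(t-T)]-z_0(t),
\end{align}
\end{subequations}
where $y(t)=v(t)-v(t-T)$. We add the oscillator~(\ref{contr_ab}) with $j=1$ and the output $u=-\gamma a_1$. For zero initial data, the resulting system has the transfer function~(\ref{C}), and only the history of $v$ has to be stored.

\section{\label{sec:conc}Conclusions}

For a static plant and zero delay, the stability criterion of Novi\v{c}enko and Vaitekonis expresses the positivity of the coefficients in one partial fraction expansion. This observation replaces the perturbation and continuation of infinitely many roots. It also gives the exact stability border for each finite controller.

A nonzero delay multiplies $H_1$ in Eq.~(\ref{p}) by $\mathrm{e}^{-\tau s}$, and the expansion~(\ref{key}) no longer applies. The stability regions of the full controller for that case were computed numerically in Ref.~\cite{NV}. We do not determine them here.

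\appendix

\section{\label{app:inf}Proof of the stability criterion}

\emph{The identity.} Equation~(\ref{p}) says that $p=\alpha S'+S+\beta(S/s)'$. Therefore
\begin{equation}
F\equiv\frac{p}{S'}=\alpha+h+\beta g,\quad h=\frac{S}{S'},\quad g=\frac{s-h}{s^2}.
\label{F}
\end{equation}
For $N=\infty$ we have $S'=\cosh\pi s$ and the classical expansion
\begin{equation}
h(s)=\frac{\tanh\pi s}{\pi}=\frac{1}{\pi^2}\sum_{\nu}\frac{2s}{s^2+\nu^2},
\label{tanh}
\end{equation}
where $\nu=\frac12,\frac32,\ldots$ Since $h'(0)=1$, it gives $s=\pi^{-2}\sum_\nu 2s/\nu^2$. Subtracting Eq.~(\ref{tanh}) and dividing by $s^2$, we find that $g$ is the same series with an extra factor $1/\nu^2$ in each term. This proves Eq.~(\ref{key}), that is,
\begin{equation}
F(s)=\alpha+\sum_\nu c_\nu\left(\frac{1}{s-\mathrm{i}\nu}+\frac{1}{s+\mathrm{i}\nu}\right),
\label{Fsum}
\end{equation}
with $c_\nu=(1+\beta/\nu^2)/\pi^2$. The zeros $\pm\mathrm{i}\nu$ of $S'$ are simple, so $p(\pm\mathrm{i}\nu)=0$ if and only if $c_\nu=0$.

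\emph{Sufficiency.} Under Eq.~(\ref{crit}), all $c_\nu$ are positive, so $p(\pm\mathrm{i}\nu)\neq0$. At every other point with $\Re s\geq0$, Eq.~(\ref{Fsum}) gives $\Re F\geq\alpha>0$, so again $p\neq0$.

\emph{Necessity.} Suppose that $p$ has no roots with $\Re s\geq0$. Then $\alpha=p(0)\neq0$, all $c_\nu\neq0$, and $\alpha/F=\alpha S'/p$ is holomorphic in that closed half-plane. It suffices to show that
\begin{equation}
\alpha\,\Re F(s)\geq0\quad\text{for}\quad\Re s>0.
\label{pos}
\end{equation}
Indeed, $\varepsilon F(\mathrm{i}\nu+\varepsilon)\to c_\nu$ as $\varepsilon\downarrow0$, so Eq.~(\ref{pos}) gives $\alpha c_\nu>0$ for all $\nu$. Large $\nu$ yields $\alpha>0$, and then $\nu=1/2$ yields $\beta>-1/4$.

The function $\Re(\alpha/F)=\alpha\,\Re F/|F|^2$ is harmonic, so its minimum over a rectangle is attained on the boundary. Hence we need only check its sign on the boundary of
\[
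0\leq\Re s\leq n,\qquad|\Im s|\leq n,
\]
for all large integers $n$. On the left side, either $\Re F=\alpha$ or $\alpha/F=0$. On the horizontal sides, $h=\tanh(\pi\Re s)/\pi\in[0,1/\pi)$, and on the right side, $h=1/\pi+\mathcal{O}(\mathrm{e}^{-2\pi n})$. On these three sides we thus have $g=1/s+\mathcal{O}(n^{-2})$, and $F$ lies within $\mathcal{O}(1/n)$ of the segment
\[
[\alpha,\alpha+1/\pi]=[F(0),F(+\infty)].
\]
But $F$ is real, continuous and nonzero on $[0,\infty)$. If $\alpha\neq-1/\pi$, the whole segment therefore has the sign of $\alpha$, and so does $\Re F$ on the three sides.

It remains to consider $\alpha=-1/\pi$, $\beta\neq0$. On the right side, $F=\beta/s+\mathcal{O}(n^{-2})$ and $\Re(1/s)\geq1/(2n)$, so $\Re F$ has the sign of $\beta$. This sign is negative, because $F(n)$ has the sign of $F(0)$. On the horizontal sides, $\alpha+h<0$, and $\Re g\geq0$ by the series for $g$, so $\Re F<0$ there too. This proves Eq.~(\ref{pos}), and with it the criterion.

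\section{\label{app:fin}Stability criterion for a finite number of harmonics}

Let $N<\infty$. By Rolle's theorem along the imaginary axis, the $2N$ zeros of $S'$ are simple and have the form $\pm\mathrm{i}\nu$, with one $\nu$ in each interval $(j-1,j)$, $j=1,\ldots,N$. Since $1/h=\sum_{j=-N}^{N}(s-\mathrm{i}j)^{-1}$, the smallest $\nu$ is the solution $\eta_N$ of Eq.~(\ref{eta}), and the residue of $h$ at $\pm\mathrm{i}\nu$ is
\[
r_\nu=\Big[\sum_{j=-N}^{N}(\nu-j)^{-2}\Big]^{-1}>0.
\]
The odd rational function $h$ thus has the expansion
\begin{equation}
h(s)=\frac{s}{2N+1}+\sum_\nu r_\nu\frac{2s}{s^2+\nu^2}.
\label{hN}
\end{equation}
Again $h'(0)=1$, and the linear term cancels in the subtraction that gives $g$. Hence Eq.~(\ref{Fsum}) holds with $c_\nu=r_\nu(1+\beta/\nu^2)$ and with $s/(2N+1)$ added on the right.

The added term has a nonnegative real part for $\Re s\geq0$, so the sufficiency of Eq.~(\ref{critN}) follows as before. Conversely, let $p$ have no roots with $\Re s\geq0$, so that $\alpha\neq0$ and all $c_\nu\neq0$. Now $\alpha/F\to0$ at infinity, and the minimum principle gives Eq.~(\ref{pos}) at once. Letting $s\to+\infty$ shows that $\alpha>0$. Letting $s=\mathrm{i}\eta_N+\varepsilon$ with $\varepsilon\downarrow0$ then shows that $\beta>-\eta_N^2$.

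Finally, the sum in Eq.~(\ref{eta}) increases strictly with $\eta\in(0,1)$ and with $N$. Its limit as $N\to\infty$ is $1-\pi\eta\cot\pi\eta$, which equals $1$ at $\eta=1/2$ and exceeds $1$ for $1/2<\eta<1$. Therefore $\eta_N$ decreases strictly to $1/2$.

\begin{thebibliography}{99}

\bibitem{Ulcinas2017}
A.~Ul\v{c}inas and \v{S}.~Vaitekonis, Rotational scanning atomic force microscopy, Nanotechnology \textbf{28}, 10LT02 (2017).

\bibitem{Francis1976}
B.~A. Francis and W.~M. Wonham, The internal model principle of control theory, Automatica \textbf{12}, 457 (1976).

\bibitem{Olyaei2015}
A.~Azimi Olyaei and C.~Wu, Controlling chaos using a system of harmonic oscillators, Phys. Rev. E \textbf{91}, 012920 (2015).

\bibitem{Pyragas2015}
V.~Pyragas and K.~Pyragas, Relation between the extended time-delayed feedback control algorithm and the method of harmonic oscillators, Phys. Rev. E \textbf{92}, 022925 (2015).

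\bibitem{Hara1988}
S.~Hara, Y.~Yamamoto, T.~Omata, and M.~Nakano, Repetitive control system: A new type servo system for periodic exogenous signals, IEEE Trans. Autom. Control \textbf{33}, 659 (1988).

\bibitem{Hackl2019}
C.~M. Hackl and M.~Landerer, Modified second-order generalized integrators with modified frequency locked loop for fast harmonics estimation of distorted single-phase signals, arXiv:1902.04653 (2019).

\bibitem{NV}
V.~Novi\v{c}enko and \v{S}.~Vaitekonis, Controller for rejection of the first harmonic in a periodic signal with uncertain delay, arXiv:2403.11731 (2024).

\bibitem{Holtz2003}
O.~Holtz, Hermite--Biehler, Routh--Hurwitz, and total positivity, Linear Algebra Appl. \textbf{372}, 105 (2003); arXiv:math/0512591.

\bibitem{Barkovsky2008}
Yu.~S. Barkovsky, Lectures on the Routh--Hurwitz problem, arXiv:0802.1805 (2008).

\bibitem{Pontryagin1942}
L.~S. Pontryagin, On the zeros of some elementary transcendental functions, Izv. Akad. Nauk SSSR Ser. Mat. \textbf{6}, 115 (1942).

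\bibitem{Chebotarev1949}
N.~G. Chebotarev and N.~N. Meiman, The Routh--Hurwitz problem for polynomials and entire functions, Trudy Mat. Inst. Steklov \textbf{26} (1949).

\bibitem{Foster1924}
R.~M. Foster, A reactance theorem, Bell Syst. Tech. J. \textbf{3}, 259 (1924).

\bibitem{Brune1931}
O.~Brune, Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency, J. Math. Phys. (MIT) \textbf{10}, 191 (1931).

\end{thebibliography}

\end{document}
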